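\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[Unique continuation for linear fifth-order KP]{A Short Proof of Unique Continuation for the Linear Fifth-Order KP Equation on the Cylinder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the unique continuation theorem of Capistrano-Filho and Nascimento for the linear fifth-order Kadomtsev--Petviashvili equation on $\T_x\times\R_y$, with or without the nonlocal dissipation $\varepsilon D_x^5$. The theorem says that a square-integrable solution with zero mean in $x$ vanishes if it depends only on time on $\omega\times\R\times(0,T)$, for some nonempty open set $\omega\subset\T$. A difference of squares removes the nonlocal term. The resulting differential equation forces the $x$-moments of the solution to vanish one after another, and the Weierstrass approximation theorem finishes the proof. One argument covers all real $\varepsilon$, and it uses neither analyticity nor a uniqueness theorem for exponential series.
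\end{abstract}

\maketitle

\section{Introduction}

This note concerns the linear fifth-order Kadomtsev--Petviashvili (KP5) equation
\begin{equation}\label{eq:KP5}
\partial_t v+\beta\,\partial_x^5v+\gamma\,\partial_x^{-1}\partial_y^2v+\varepsilon D_x^5v=0
\qquad\text{in }\T_x\times\R_y\times(0,T),
\end{equation}
where $\T=\R/2\pi\Z$, $\beta,\varepsilon\in\R$ and $\gamma\in\{\pm1\}$. The operators $D_x^5$ and $\partial_x^{-1}$ are the Fourier multipliers in $x$ with symbols $|k|^5$ and $1/(ik)$ for $k\neq0$, and $0$ for $k=0$. Solutions are required to satisfy the $x$-mean-zero condition
\begin{equation}\label{eq:mean}
\int_{\T}v(x,y,t)\,dx=0\qquad\text{for a.e. }(y,t)\in\R\times(0,T).
\end{equation}

\subsection{Background and motivation}
In the control theory of dispersive equations, compactness arguments often reduce an observability inequality to a unique continuation property. Linares and Rosier \cite{LR} followed this route for the periodic Benjamin--Ono equation, using the fact that a nonzero one-sided Fourier series cannot vanish on an interval. Flores and Smith \cite{FS} adapted their method to the fifth-order KdV equation. For the third-order KP-II equation, control from a vertical strip was studied by Rivas and Sun \cite{RS}.

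Capistrano-Filho and Nascimento \cite{CN} consider the KP5 equation on $\T\times\R$ with a feedback localized in a strip $\omega\times\R$, and they use $\varepsilon D_x^5$ as a regularization. Their central result, \cite[Theorem 1.1]{CN}, is a unique continuation property for \eqref{eq:KP5}. Its proof has two separate branches. For $\varepsilon>0$, the decay of the Fourier modes shows that the solution is an analytic function of $x$ with values in $L^2(\R_y)$. For $\varepsilon=0$, a Fourier transform in $y$ gives a family of problems on $\T$. These are solved as exponential series in time, with frequencies $\beta k^5+\gamma\eta^2/k$, and the modes of equal frequency are grouped and then eliminated.

The second branch needs one more ingredient than is cited there. Step 2 of the proof of \cite[Lemma 5.1]{CN} applies the uniqueness theorem for almost periodic functions to a series known to vanish only on $[0,T]$, whereas a nonzero almost periodic function may vanish on an interval. The step can be justified by using the growth of the gaps between the frequencies and an inequality of Ingham type \cite{Ingham,Haraux}. Alternatively, for $\varepsilon=0$ and $\beta\ne0$ one can differentiate \eqref{eq:KP5} in $x$ and invoke Holmgren's theorem for distributions \cite[Section 8.6]{Hormander}. Our purpose is to show that none of these tools is needed, and neither is the division into cases.

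\subsection{Main result}
We prove the following statement.

\begin{theorem}\label{thm:UCP}
Let $T>0$, $\beta,\varepsilon\in\R$, $\gamma\in\{\pm1\}$, and let $\omega\subset\T$ be nonempty and open. Suppose that $v\in L^2\bigl((0,T);L^2(\T\times\R)\bigr)$ satisfies \eqref{eq:mean} and solves \eqref{eq:KP5} in the sense of distributions. If, for some $c\in L^2(0,T)$,
\begin{equation}\label{eq:strip}
v(x,y,t)=c(t)\qquad\text{for a.e. }(x,y,t)\in\omega\times\R\times(0,T),
\end{equation}
then $v=0$ a.e.\ in $\T\times\R\times(0,T)$.
\end{theorem}

\begin{remark}
Two comments on the scope of the result are in order.
\begin{itemize}
\item[a.] Theorem \ref{thm:UCP} contains \cite[Theorem 1.1]{CN}, where $\beta\neq0$ and $0\le\varepsilon<1$. These restrictions play no role in our proof.
\item[b.] The nonlinear stabilization and controllability statements of \cite{CN} rest on further estimates. We neither use nor reprove them.
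\end{itemize}
\end{remark}

\subsection{Heuristics and relation to earlier ideas}
Take first $\varepsilon=0$ and $c=0$. Cutting the circle at a point of $\omega$, we may regard $v$ as compactly supported in $x$. The differentiated equation reads
\[
\gamma\,\partial_y^2v=-\partial_x\bigl(\partial_tv+\beta\,\partial_x^5v\bigr).
\]
On integrating against $x^n$, we find $\partial_y^2$ of the $n$-th moment of $v$ on the left, and only lower moments on the right. Since $\partial_y^2$ is injective on $L^2(\R)$, all the moments vanish by induction. The term $\varepsilon D_x^5$ is nonlocal, but its square is a differential operator. Applying the conjugate of the equation therefore produces a local equation with the same triangular structure. Thus the uniqueness comes from the transverse term, and we never need to solve the equation or exploit its dispersion or dissipation.

The ingredients have classical antecedents. Solutions of the KP equation on the plane that decay rapidly in $x$ are known to obey an infinite sequence of constraints; see Lin and Chen \cite{LC} and Ablowitz and Villarroel \cite{AV}, and see Molinet, Saut and Tzvetkov \cite{MST} for the zero-mass constraint. Our moment identities are linear constraints of this kind. Cutting the period where the solution vanishes is a device used for the BBM equation by Rosier and Zhang \cite{RZ}, and more recently in \cite{CGN}. The difference of squares is the familiar passage from the half-wave equation to the wave equation. The contribution of this note is the observation that together they prove Theorem \ref{thm:UCP}.

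\subsection{Outline}
Section \ref{sec:prelim} fixes the meaning of the operators and records an elementary lemma. Theorem \ref{thm:UCP} is proved in Section \ref{sec:UCP}. Section \ref{sec:final} describes what the same argument gives for other linear KP-type equations and on $\T^2$.

\section{Preliminaries: multipliers and the transverse variable}\label{sec:prelim}

Throughout, $Q:=\R_y\times(0,T)$, so that $v\in L^2(\T\times Q)$.

\subsection{Multipliers in the periodic variable}
A Fourier multiplier in $x$ whose symbol $m(k)$ has polynomial growth maps $C_c^\infty(\T\times Q)$ continuously into itself, since it does not enlarge supports in $(y,t)$. By duality it acts on $\mathcal D'(\T\times Q)$, where it multiplies the $k$-th Fourier coefficient by $m(k)$. Such operators commute with one another, with $\partial_y$ and $\partial_t$, and with translations in $x$. Comparing symbols, we see that $\partial_x\partial_x^{-1}$ is the identity on distributions with zero $x$-mean. Likewise, $(ik|k|^5)^2=-k^{12}=-(ik)^{12}$ gives
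\begin{equation}\label{eq:square}
(\partial_xD_x^5)^2=-\partial_x^{12}.
\end{equation}

\subsection{Injectivity in the transverse variable}

\begin{lemma}\label{lem:inj}
If $M\in L^2(Q)$ and $\partial_y^4M=0$ in $\mathcal D'(Q)$, then $M=0$.
\end{lemma}

\begin{proof}
For $\theta\in C_c^\infty(0,T)$, the function $y\mapsto\int_0^TM(y,t)\theta(t)\,dt$ has zero fourth derivative, so it is a polynomial. It belongs to $L^2(\R)$, so it is zero. As $\theta$ is arbitrary, $M=0$.
\end{proof}

\section{Unique continuation by moments}\label{sec:UCP}

\begin{proof}[Proof of Theorem \ref{thm:UCP}]
Since $v(\cdot,\cdot,t)\in L^2(\T\times\R)$ for a.e.\ $t$ and $\omega\times\R$ has infinite measure, \eqref{eq:strip} forces $c=0$ a.e. After a translation in $x$ we may assume that $0\in\omega$. Identifying $\T$ with $[0,2\pi)$, we then have, for some $\delta\in(0,\pi)$,
\begin{equation}\label{eq:support}
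v=0\quad\text{a.e.\ outside }[\delta,2\pi-\delta]\times Q.
\end{equation}

\medskip
\noindent\emph{\textbf{Step 1.} A local equation.}
\medskip

Put $P:=\gamma\,\partial_y^2+\partial_x\partial_t+\beta\,\partial_x^6$. Differentiating \eqref{eq:KP5} in $x$ gives $(P+\varepsilon\,\partial_xD_x^5)v=0$. We apply $P-\varepsilon\,\partial_xD_x^5$ and use \eqref{eq:square} to obtain
\[
\bigl(P^2+\varepsilon^2\partial_x^{12}\bigr)v=0.
\]
The only term of this operator that does not contain $\partial_x$ is $\gamma^2\partial_y^4=\partial_y^4$. Hence
\begin{equation}\label{eq:local}
\partial_y^4v+\sum_{j=1}^{12}A_j\,\partial_x^jv=0\qquad\text{in }\mathcal D'(\T\times Q),
\end{equation}
where each $A_j$ is a differential operator in $(y,t)$ with constant coefficients.

\medskip
\noindent\emph{\textbf{Step 2.} All the moments vanish.}
\medskip

Let $p_n(x):=(-x)^n/n!$ for $n\ge0$ and $p_n:=0$ for $n<0$, so that $(-\partial_x)^jp_n=p_{n-j}$. Define
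\[
M_n(y,t):=\int_0^{2\pi}p_n(x)\,v(x,y,t)\,dx,\qquad n\in\Z.
\]
By the Cauchy--Schwarz inequality, $M_n\in L^2(Q)$.

Choose $\psi_n\in C^\infty(\T)$ equal to $p_n$ on $[\delta,2\pi-\delta]$. By \eqref{eq:support},
\[
\int_{\T}v\,(-\partial_x)^j\psi_n\,dx=M_{n-j}\qquad\text{for all }j\ge0.
\]
Testing \eqref{eq:local} against $\psi_n(x)\varphi(y,t)$, with $\varphi\in C_c^\infty(Q)$ arbitrary, therefore gives
\begin{equation}\label{eq:recursion}
\partial_y^4M_n=-\sum_{j=1}^{12}A_jM_{n-j}\qquad\text{in }\mathcal D'(Q).
\end{equation}
If $M_m=0$ for all $m<n$, as is the case for $n=0$, then \eqref{eq:recursion} and Lemma \ref{lem:inj} yield $M_n=0$. By induction, $M_n=0$ for every $n$.

There are countably many moments, so for a.e.\ $(y,t)\in Q$ the function $v(\cdot,y,t)\in L^2(0,2\pi)$ is orthogonal to all polynomials. These are dense in $L^2(0,2\pi)$ by the Weierstrass approximation theorem. Hence $v=0$ a.e.
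\end{proof}

When the feedback of \cite{CN} vanishes, what one learns is that $v$ is independent of $x$ on the strip. This version of the theorem follows with no additional regularity.

\begin{corollary}
Theorem \ref{thm:UCP} remains true if $c(t)$ in \eqref{eq:strip} is replaced by a measurable function $c(y,t)$.
\end{corollary}

\begin{proof}
Take a nonempty open arc $I$ and $h>0$, with $h/\pi$ irrational, such that $I\cup(I+h)\subset\omega$. The solution $v(x+h,y,t)-v(x,y,t)$ vanishes on $I\times Q$, so it is zero by Theorem \ref{thm:UCP}. Since $e^{ikh}\neq1$ for $k\ne0$, all Fourier coefficients of $v$ in $x$ with $k\neq0$ vanish. The remaining one vanishes by \eqref{eq:mean}.
\end{proof}

\section{Concluding remarks}\label{sec:final}

\subsection{Extensions to other linear KP-type equations}
Let $\mathcal H$ be the periodic Hilbert transform, with symbol $-i\operatorname{sgn}k$, so that $D_x^5=\mathcal H\partial_x^5$. Theorem \ref{thm:UCP} holds, under the same hypotheses on $v$, for
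\[
\partial_tv+a(\partial_x)v+\mathcal H\,b(\partial_x)v+\gamma\,\partial_x^{-1}\partial_y^2v=0,
\]
where $a$ and $b$ are arbitrary polynomials with constant coefficients. Indeed, with $P=\gamma\,\partial_y^2+\partial_x\partial_t+\partial_xa(\partial_x)$, Step 1 gives $\bigl(P^2+\partial_x^2\,b(\partial_x)^2\bigr)v=0$. This has the form \eqref{eq:local} with a different finite number of terms, and Step 2 is unchanged. The linearizations at zero of the KP-I, KP-II and KP--Benjamin--Ono equations are all of this type.

\subsection{The bidimensional torus}
Unique continuation on $\T_x\times\T_y$ is raised as a further problem in \cite[Section 7.2]{CN}. For vertical strips, the moment argument reduces it to one dimension. Let $v\in L^2(\T^2\times(0,T))$ be a solution of \eqref{eq:KP5} with zero $x$-mean, equal to $c(t)$ on $\omega\times\T\times(0,T)$, and let $u(x,t)$ be its average in $y$. Then $v-u$ is a solution that vanishes on the strip, and its moments have zero average in $y$. Lemma \ref{lem:inj} holds for such functions, because a periodic polynomial with zero average is zero. Steps 1 and 2 thus give $v=u$, where
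\[
\partial_tu+\beta\,\partial_x^5u+\varepsilon D_x^5u=0\qquad\text{in }\T\times(0,T).
\]
For $\beta=-1$ and $\varepsilon\ge0$, Flores and Smith \cite[Proposition 3]{FS} proved that a mean-zero $L^2$ solution of this equation vanishes if it equals $c(t)$ for $x$ in a nonempty open interval and $0<t<T$. Any $\beta\neq0$ is reduced to $\beta=-1$ by rescaling time and, if necessary, reflecting $x$. Hence $v=0$ whenever $\beta\ne0$ and $\varepsilon\ge0$. This is a qualitative statement, and the argument gives no observability inequality.

\begin{thebibliography}{99}

\bibitem{AV}
M.~J.~Ablowitz and J.~Villarroel,
\emph{On the Kadomtsev--Petviashvili equation and associated constraints},
Stud.\ Appl.\ Math.\ \textbf{85} (1991), 195--213.

\bibitem{CGN}
R.~de~A.~Capistrano-Filho, V.~H.~Gonzalez Martinez, and A.~C.~Nascimento,
\emph{Unique continuation for the periodic Benjamin--Bona--Mahony equation},
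preprint arXiv:2609.36204 (2026).

\bibitem{CN}
R.~de~A.~Capistrano-Filho and A.~C.~Nascimento,
\emph{Unique continuation for fifth-order KP equation and its application to control problems},
preprint arXiv:2604.11777 (2026).

\bibitem{FS}
C.~Flores and D.~L.~Smith,
\emph{Control and stabilization of the periodic fifth order Korteweg--de Vries equation},
ESAIM Control Optim.\ Calc.\ Var.\ \textbf{25} (2019), Art.~38. Numbering as in arXiv:1706.04798.

\bibitem{Haraux}
A.~Haraux,
\emph{S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire},
J.\ Math.\ Pures Appl.\ \textbf{68} (1989), 457--465.

\bibitem{Hormander}
L.~H\"ormander,
\emph{The Analysis of Linear Partial Differential Operators I},
2nd ed., Springer, Berlin, 1990.

\bibitem{Ingham}
A.~E.~Ingham,
\emph{Some trigonometrical inequalities with applications to the theory of series},
Math.\ Z.\ \textbf{41} (1936), 367--379.

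\bibitem{LC}
J.~E.~Lin and H.~H.~Chen,
\emph{Constraints and conserved quantities of the Kadomtsev--Petviashvili equations},
Phys.\ Lett.\ A \textbf{89} (1982), 163--167.

\bibitem{LR}
F.~Linares and L.~Rosier,
\emph{Control and stabilization of the Benjamin--Ono equation on a periodic domain},
Trans.\ Amer.\ Math.\ Soc.\ \textbf{367} (2015), 4595--4626.

\bibitem{MST}
L.~Molinet, J.-C.~Saut, and N.~Tzvetkov,
\emph{Remarks on the mass constraint for KP-type equations},
SIAM J.\ Math.\ Anal.\ \textbf{39} (2007), 627--641.

\bibitem{RS}
I.~Rivas and C.~Sun,
\emph{Internal controllability of nonlocalized solution for the Kadomtsev--Petviashvili II equation},
SIAM J.\ Control Optim.\ \textbf{58} (2020), 1715--1734.

\bibitem{RZ}
L.~Rosier and B.-Y.~Zhang,
\emph{Unique continuation property and control for the Benjamin--Bona--Mahony equation on a periodic domain},
J.\ Differential Equations \textbf{254} (2013), 141--178.

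\end{thebibliography}

\end{document}
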